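# Stable Signal Recovery and the Conjugate Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandlimited function on the line is observed with arbitrary errors on an unknown set of Nyquist density at most $l$, and with small errors elsewhere. For $1\le q<\infty$, we show that $L_1$ minimization recovers the function stably in $L_q$ norm, for all such sets, if and only if $2\sin(\pi l/2)<\sin(\pi/2q)$. For $q=2$ the critical density is $0.2300\ldots$, well inside the range of perfect recovery. We also answer, for $l_1$ minimization, a question of Donoho and Logan about sparse sequences with missing low frequencies. The method has an $l_2$ stability constant independent of the length of the sequence if $l\le0.16$, and also if $l<0.2300\ldots$ and the missing band is a sufficiently small fraction of the spectrum. For $0.2300\ldots<l<1/3$ the constant can grow like a power of the length.

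**Key Words and Phrases.** Logan's Phenomenon. Nyquist Density. $L_1$ recovery methods. Stability. Conjugate Functions. Entire Functions of Exponential Type.

## 1 Introduction

M. Riesz's theorem on conjugate functions, in the sharp form due to Pichorides [15], rests on a restriction on the values of an analytic function. If $G$ belongs to the Hardy class $H^q$ of the upper half plane, $q\ge1$, and $0<a<\pi/2q$, then

$$\cos(qa)\int_{|\arg G|\le a}|G|^q\le\int_{|\arg G|>a}|G|^q. \tag{1}$$

Thus a function which stays in a narrow sector, except where it is small, must be small altogether.

A different kind of inequality governs the recovery of signals from impulsive noise. Let $B_1(\Omega)$ be the class of integrable functions with spectrum in $[-\Omega,\Omega]$, and put $W=\Omega/\pi$. For measurable $T\subset\mathbf R$, define the concentration and the Nyquist density by

$$\mu_0(T,W)=\sup_{f\in B_1(\Omega)}\frac{\int_T|f|}{\int|f|},\qquad \rho(T,W)=W\sup_t|T\cap[t,t+1/W]|.$$

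Logan [13] found that if $\mu_0<1/2$, best $L_1$ approximation from $B_1(\Omega)$ completely removes any integrable noise supported on $T$. Donoho and Logan [9] proved the large sieve inequality $\mu_0\le\pi\rho/2$, so that density below $1/\pi$ suffices.

Real data also contain noise off $T$. Donoho and Logan showed that the $L_1$ method tolerates this when the noise and the error are both measured in $L_1$. For noise of small energy they obtained a stability estimate, in discrete time, by a combinatorial search over supports. They asked whether computationally effective methods obey estimates of the same kind [9, section 6.1].

We show that for the $L_1$ method the answer is decided by (1). The reconstruction error and its dual certificate combine into an analytic function. Apart from terms due to the noise, this function lies in any sector of half-angle greater than $\arcsin(2\mu_0)$. Stability in $L_q$ follows when this angle is less than $\pi/2q$, and the resulting condition on the density is best possible.

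Section 2 states the recovery results and compares them with earlier work. Section 3 prepares some $L_1$ inequalities, section 4 proves stability, and section 5 proves optimality. Section 6 treats discrete time. Functions may be complex valued, and $C,c$ denote positive absolute constants which may change from line to line.

## 2 Sparsity and Stable Recovery

### 2.1 Recovery of a Bandlimited Signal

We observe $r=b+n$, with $b\in B_1(\Omega)$ and $n\in L_1$. Let $\beta_1(r)$ be any minimizer of $\|r-\tilde b\|_1$ over $\tilde b\in B_1(\Omega)$, and write $P_Tn=n1_T$. We seek the inequality

$$\|\beta_1(r)-b\|_q\le S\,\|n-P_Tn\|_q \tag{2}$$

for all $b$, all $n$ and all minimizers. The method knows neither $T$ nor the noise level, and the noise on $T$ may be arbitrarily large. Define

$$\rho_q=\frac2\pi\arcsin\Big(\frac12\sin\frac{\pi}{2q}\Big).$$

**Theorem 1** *Let $1\le q<\infty$ and $W>0$.*

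*(a) If $\mu_0(T,W)\le\mu<\frac12\sin(\pi/2q)$, then (2) holds with $S$ depending only on $q$ and $\mu$. If $\rho(T,W)\le l<\rho_q$, it holds with $S$ depending only on $q$ and $l$.*

*(b) There is a set $T$ with $\rho(T,W)\le\rho_q$ and $\mu_0(T,W)\le\frac12\sin(\pi/2q)$ for which (2) holds with no finite $S$, even for real data having a unique minimizer.*

For $q=1$, the first assertion is Lemma 2 of [9]. Our concern is $q>1$. We have $\rho_2=0.2300\ldots$, and $\rho_q\sim1/(2q)$ for large $q$. At density $1/4$, for example, the $L_1$ method removes all impulses perfectly, yet a background of arbitrarily small energy can cause an error of unit energy.

### 2.2 Recovery of a Sparse Signal

On sequences of period $N$, let $P_K$ be the orthogonal projection onto the frequencies $2\pi j/N$, $|j|\le K/2$. As in [9], put

$$\rho(T,K,N)=\frac KN\sup_t\#(T\cap[t,t+N/K]).$$

Define $\beta_1$ by $l_1$ approximation from the range of $P_K$. Let $S_q(N,K,l)$ be the least constant for which (2) holds whenever $\rho(T,K,N)\le l$. For $0<l\le1/3$ put

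$$\gamma(l)=\frac2\pi\arcsin\Big(2\sin\frac{\pi l}2\Big),$$

so that $\gamma(\rho_q)=1/q$.

**Theorem 2** *(a) Let $1\le q<\infty$ and $0<l<\rho_q$. Let $0<\tau_0\le1/2$ satisfy*

$$\frac{\pi\tau_0}{\sin(\pi\tau_0/2)}\,\sin\frac{\pi l}{2}<\sin\Big(\frac{\pi}{2q}-\frac{\pi\tau_0}2\Big), \tag{3}$$

*as all small $\tau_0$ do. Then $S_q(N,K,l)$ is bounded over all $N,K$ with $K/N\le\tau_0$.*

*(b) For $0<l<1/3$ and $1\le q\le\infty$, with $m$ running through the integers,*

$$\lim_{m\to\infty}\ \limsup_{K\to\infty}\ \frac{\log S_q(mK,K,l)}{\log(mK)}=\max\{\gamma(l)-1/q,\ 0\}.$$

Now consider the problem of [9, section 6.1]. A sequence $s$, whose support has density at most $l$, is observed as $r=(I-P_K)s+n$ with $\|n\|_2\le\epsilon$. Let $\hat s$ be any solution of the convex program

$$\min\|\tilde s\|_1\quad\text{subject to}\quad\|(I-P_K)(\tilde s-r)\|_2\le\epsilon. \tag{4}$$

**Corollary 3** *(a) If $l\le0.16$, then $\|\hat s-s\|_2\le C\epsilon$ for all $N$ and $K$. If $l<\rho_2$, the same holds with a constant depending only on $l$, provided $K/N\le\tau_0(l)$.*

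*(b) Let $\rho_2<l<1/3$ and $\kappa<\gamma(l)-1/2$. For every sufficiently large integer $m$ there are examples, with $N=mK$ arbitrarily large and $\epsilon>0$, in which $\hat s$ is unique and $\|\hat s-s\|_2\ge N^\kappa\epsilon$.*

The subset search of [9] is stable for $l<1/4$. For narrow missing bands, then, (4) is stable on most of that range, but not on all of it.

It is useful to compare this with what was known. An $l_1$ stability bound gives an $l_2$ constant of order $\sqrt N$. The theorem of Candès, Romberg and Tao [8] gives a constant independent of $N$, but requires a restricted isometry on all supports of a given size. For a missing low band this allows only $O(N/K)$ spikes, whereas Corollary 3 allows a fixed fraction of $N$. Bastounis and Hansen [6] treat sparsity prescribed block by block, with hypotheses and constants that depend on the number of blocks.

The concentration inequalities of [9] have been extended in [1, 5, 11], and extremal sets of prescribed total measure are identified in [2, 3]. Nakatsukasa and Townsend [14] prove $L_1$ error bounds for the recovery of corrupted functions by algebraic polynomials. We know of no earlier estimate (2) for $q>1$ under a Nyquist density condition, nor of an earlier example of its failure in the range of perfect recovery.

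### 2.3 Recovery through Windows

The instability comes from minimizing over the whole line at once. Suppose only that $\mu_0(T,W)<1/2$. By Lemma 7 below, $\mu_0(T,W')<1/2$ for some $W'>W$. Take an even $k\ge0$ in $B_1(\pi W'-\pi W)$ with $k(0)=1$. To estimate $b(x)$, apply the $L_1$ method at bandwidth $W'$ to $r(t)k(t-x)$, and evaluate the result at $t=x$.

By Lemma 2 of [9] and the inequality $\|f\|_\infty\le W'\|f\|_1$ on $B_1(\pi W')$, the error is at most a constant times $(|n-P_Tn|\star k)(x)$. This modified rule is therefore stable in every $L_q$.

## 3 Concentration in $L_1$ Norm

We use a classical form of Bernstein's inequality [7, section 11.4]. If $F$ is real, of exponential type $\Omega$, and $|F|\le1$ on $\mathbf R$, then $F'^2+\Omega^2F^2\le\Omega^2$. Hence

$$|\arccos F(x)-\arccos F(y)|\le\Omega|x-y|. \tag{5}$$

Following Stein [17], we obtain $L_1$ inequalities by applying (5) to convolutions. To reach the exact threshold we need the following sharpening of $\mu_0\le\pi\rho/2$.

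**Lemma 4** $\mu_0(T,W)\le\sin(\pi\rho(T,W)/2)$.

The proof splits two translates of a set into a larger set and a smaller one, in the manner of Baernstein's star function [4]; compare also Fryntov [10]. Fix an integer $m$. Call a finite set $A\subset\mathbf Z$ *$j$-thin* if each block $[i,i+m)$ contains at most $j$ of its points.

**Lemma 5** *If $A$ is $j$-thin, $1\le j<m$, then $1_A+1_{A+1}=1_{A'}+1_{A''}$, where $A'$ is $(j+1)$-thin and $A''$ is $(j-1)$-thin.*

**Proof.** Call a block full if it contains $j$ points of $A$. We choose a set $Y\subset A$ one point at a time. Take the rightmost full block $[i,i+m)$ containing no chosen point. Then $i\in A$, for otherwise the next block would contain exactly the same points of $A$. Choose the last point $y$ of the run $i,i+1,\dots,y$ of consecutive elements of $A$. As $j<m$, this point lies in the block.

Continue until every full block meets $Y$. The left ends $i$ decrease, so every point $y'$ chosen before $y$ satisfies $y'\ge i+m>y$.

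Put $A''=(A\setminus Y)+1$, which is $(j-1)$-thin, and $A'=A\cup(Y+1)$, which is a disjoint union. It remains to check a block $[v,v+m)$ containing at least two points of $Y+1$. Let $y+1$ be the leftmost of them, and let $[i,i+m)$ be the block which produced $y$. The others lie in $[i+m,v+m)\setminus A$, so $i<v\le y+1$. Since $i,\dots,v-1$ all belong to $A$,

$$\#(A\cap[v,v+m))=j-\#([i+m,v+m)\setminus A).$$

Hence $[v,v+m)$ contains at most $j+1$ points of $A'$. ∎

**Proof of Lemma 4.** Take $W=1$, and put $E(A)=\bigcup_{i\in A}[i/m,(i+1)/m)$. Let $\lambda_j$ be the supremum of $\mu_0(E(A),1)$ over $j$-thin sets. Thus $\lambda_0=0$ and $\lambda_m\le1$.

For $1\le j<m$, choose $A$ and $f$ nearly extremal, with $\|f\|_1=1$. Choose $w$ unimodular with $wf=|f|$, and put

$$F(x)=\operatorname{Re}\int_{E(A)}w(t)f(t+x)\,dt.$$

Then $|F|\le\lambda_j$, and $F(0)$ is as close to $\lambda_j$ as we please. Lemma 5 gives $F(\frac1{2m})+F(-\frac1{2m})\le\lambda_{j+1}+\lambda_{j-1}$. So by (5),

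$$2\cos(\pi/2m)\,\lambda_j\le\lambda_{j+1}+\lambda_{j-1}.$$

The sequence $\sin(\pi j/2m)$ satisfies this relation with equality. If the maximum of $\lambda_j/\sin(\pi j/2m)$ over $1\le j\le m$ exceeded 1, the relation would fail at the last index attaining it. Therefore $\lambda_j\le\sin(\pi j/2m)$.

We may assume $T$ bounded; let $\rho$ be its density. Put $s_i=m|T\cap(-\infty,i/m)|$, and for $0\le\theta<1$ let

$$A_\theta=\{i:\lfloor s_{i+1}+\theta\rfloor>\lfloor s_i+\theta\rfloor\}.$$

This set is $\lceil\rho m\rceil$-thin, and it contains $i$ for a proportion $s_{i+1}-s_i$ of the values of $\theta$. Averaging over $\theta$ gives

$$\int_T|f|\le\lambda_{\lceil\rho m\rceil}\|f\|_1+\|f'\|_1/m.$$

Let $m\to\infty$. ∎

**Lemma 6** *Let $f\in B_1(\Omega)$. If $a_0,a_1\ge0$ and $\Omega|\delta|\le\pi$, then*

$$\|a_0f-a_1f(\cdot+\delta)\|_1\le|a_0-a_1e^{i\Omega\delta}|\,\|f\|_1. \tag{6}$$

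*If $0<\Omega\tau<\pi$, then*

$$\|f\|_1\le\sup_x\tau\sum_j|f(x+j\tau)|\le\sec(\Omega\tau/2)\,\tau\sum_j|f(j\tau)|. \tag{7}$$

**Proof.** Let $\|f\|_1=1$ and $|w|\le1$. By (5), $\operatorname{Re}\int w(t)f(t+x)dt=\cos\phi(x)$, with $|\phi(\delta)-\phi(0)|\le\Omega|\delta|$. Hence

$$a_0\cos\phi(0)-a_1\cos\phi(\delta)\le|a_0-a_1e^{i\Omega\delta}|.$$

Taking the supremum over $w$ gives (6).

The first inequality in (7) follows by averaging. For the second, apply (5) to finite sums $F(x)=\operatorname{Re}\sum w_jf(x+j\tau)$ with $|w_j|\le1$. Every real number is within $\tau/2$ of $\tau\mathbf Z$, so $\sup_{\tau\mathbf Z}|F|\ge\cos(\Omega\tau/2)\sup_{\mathbf R}|F|$. ∎

Finally, a slight enlargement of the band costs little, uniformly in $T$. We prove this in the appendix.

**Lemma 7** *For $0<\eta\le1/2$, $\ \mu_0(T,1+\eta/\pi)\le\mu_0(T,1)+C/\log(1/\eta)$.*

## 4 Stability in $L_q$ Norm

We scale time so that $W=1$, and treat two settings together.

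* *The line.* Time is $\Lambda=\mathbf R$, $\sigma$ is Lebesgue measure, and the signal space is $X=B_1(\pi)$.
* *The discrete circle.* Time is $\Lambda=\tau\mathbf Z$ with $\tau=K/N$, and $\sigma$ gives mass $\tau$ to each point. The noise and the set $T$ have period $K$. The space $X$ is spanned by $e^{2\pi ijt/K}$, $|j|\le K/2$.

Norms of periodic functions are taken over one period. Integrals written with $d\sigma$ are not restricted to a period.

By translation we may assume that the true signal is zero. In this section and the next, $b$ denotes the error $\beta_1(n)$.

**Theorem 8** *Let $1\le q<\infty$ and $\alpha=\pi/2q$. Suppose that, for some $0<\eta_0\le1$,*

$$\int_T|f|\,d\sigma\le\mu\int_{\mathbf R}|f|\,dt\qquad\text{for all }f\in B_1(\pi+\eta_0). \tag{8}$$

*Suppose also that $\Delta=\sin(\alpha-\pi\delta/2)-2\mu>0$ for some $\delta\in\Lambda$ with $0<\delta\le1/2$. Then, with $\eta=\min(\eta_0,c\Delta)$,*

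$$\|b\|_q\le\frac{C}{\eta\,\delta\,\Delta^2}\,\|n-P_Tn\|_q.$$

The proof combines Lemmas 9 and 10. We first fix notation.

Since $b$ is a best approximation to $n$, the Hahn–Banach theorem gives a function $h$ on $\Lambda$, orthogonal to $X$, with $|h|\le1$ and $\operatorname{Re}\bar h(b-n)=|b-n|$. On the circle $h$ is periodic. In particular,

$$\operatorname{Re}\bar hb\ge|b|-2|n|. \tag{9}$$

Fix a Schwartz function $k_1\ge0$ of integral 1, positive on $[-1,1]$, with spectrum in $[-1,1]$. Put $k(t)=\eta k_1(\eta t)$. For real $x$ let $b_x(t)=b(t)k(t-x)$, which belongs to $B_1(\pi+\eta)$. Define

$$M(x)=\int|b_x|\,d\sigma,\qquad Z(x)=\int_{\Lambda\setminus T}|n(t)|k(t-x)\,d\sigma(t),$$

$$R(x,u)=\operatorname{Re}\int\bar h(t)\,b_x(t+u)\,d\sigma(t).$$

Thus $M$ and $Z$ are the local sizes of the error and of the background noise. We also use a function of the type introduced by Pichorides [15]:

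$$\Phi(re^{i\theta})=r^q\cos(\min\{q|\theta|,\pi\}),\qquad|\theta|\le\pi.$$

**Lemma 9** *There is a function $G$ on $\mathbf R$ such that*

$$|G(x)|\le CM(x),\qquad|R(x,u)-\operatorname{Re}(e^{-i\pi u}G(x))|\le C\eta|u|M(x), \tag{10}$$

*and $\int\Phi(G(x))\,dx\le0$. On the circle, $G$ is periodic and the integral is over a period.*

**Proof.** We have $|R(x,u)|\le2M(x)$. On the line this is immediate. On the circle it follows from (7), since $\tau\le\delta\le1/2$.

The measure $h\,d\sigma$ has no spectrum in $(-\pi,\pi)$. So the real function $R(x,\cdot)$ has spectrum in $\pi\le|\omega|\le\pi+\eta$. Fix a Schwartz function $\varphi$ whose transform is 1 on $[-5,-2]$ and 0 on $[0,\infty)$, and put

$$G(x,u)=2\int R(x,u-v)\varphi(v)\,dv,\qquad G(x)=G(x,0).$$

Then $\operatorname{Re}G(x,u)=R(x,u)$ and $|G(x,u)|\le CM(x)$. As a function of $u$, $e^{i\pi u}G(x,u)$ has spectrum in $[-\eta,0]$. Bernstein's inequality now gives (10).

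Next, observe that

$$R(x+v,u+v)=\operatorname{Re}\int\bar h(t)\,k(t+u-x)\,b(t+u+v)\,d\sigma(t).$$

As a function of $v$, this has spectrum in $[-\pi,\pi]$. The same is then true of $G(x+v,u+v)$. Thus the spectrum of the bounded function $G(x,u)$ lies in

$$\{(\xi,\omega):\ |\xi+\omega|\le\pi,\ \ -\pi-\eta\le\omega\le-\pi\}.$$

On this set $0\le\xi\le2\pi+1$. So $G(x)$ extends to a bounded analytic function in the upper half plane.

The angular factor $v(\theta)$ of $\Phi$ is periodic and $C^1$, and satisfies $v''+q^2v\le0$. Hence $\Phi$ is superharmonic off the origin and, being continuous, everywhere. It follows that $\Phi\circ G$ is superharmonic.

On the circle, $G(x,u)$ is a trigonometric polynomial of period $K$ in each variable. Here $h\,d\sigma$ has no spectrum in the closed interval $[-\pi,\pi]$, so $\omega<-\pi$ and $\xi>0$. Therefore $G(x)$ is a polynomial in $e^{2\pi ix/K}$ without constant term, and the mean of $\Phi(G)$ is at most $\Phi(0)=0$.

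On the line, $G$ is integrable because $M$ is. Its transform is continuous and vanishes at 0, so $G(iy)=o(1/y)$. The Poisson inequality gives

$$\int\Phi(G(x))\frac{y^2}{x^2+y^2}\,dx\le\pi y\,\Phi(G(iy)).$$

Let $y\to\infty$. ∎

**Lemma 10** *If the constant $c$ in the definition of $\eta$ is small enough, then for every $x$*

$$|G|\sin(\alpha-|\arg G|)\ge\frac\Delta2M-\frac2\delta Z. \tag{11}$$

**Proof.** Put $a_1=\cos\alpha/\sin\pi\delta$ and $a_0=\sin\alpha+a_1\cos\pi\delta$. Then $0\le a_0,a_1\le1/\delta$, and

$$a_0-a_1e^{\mp i\pi\delta}=\sin\alpha\pm i\cos\alpha,\qquad a_0-a_1=\frac{\sin(\alpha-\pi\delta/2)}{\cos(\pi\delta/2)}. \tag{12}$$

For either choice of sign, let

$$f=a_0b_x-a_1b_x(\cdot\pm\delta),\qquad g=a_0|b_x|-a_1|b_x(\cdot\pm\delta)|.$$

Since $\delta\in\Lambda$, we have $\int g\,d\sigma=(a_0-a_1)M$. Off $T$, (9) gives $\operatorname{Re}\bar hf\ge g-2a_0|n|k(\cdot-x)$. On $T$ we use $g\le|f|$ to get $\operatorname{Re}\bar hf\ge-|f|\ge g-2|f|$. Integrating,

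$$a_0R(x,0)-a_1R(x,\pm\delta)\ge(a_0-a_1)M-2\int_T|f|\,d\sigma-\frac2\delta Z. \tag{13}$$

By (12), $|a_0-a_1e^{i(\pi+\eta)\delta}|\le1+\eta$. So (8), (6) and, on the circle, (7) give

$$\int_T|f|\,d\sigma\le\mu(1+\eta)\sec\frac{(\pi+\eta)\delta}2\,M\le\Big(\mu\sec\frac{\pi\delta}2+C\eta\Big)M.$$

By (10) and (12), the left side of (13) is within $C\eta M$ of $\sin\alpha\operatorname{Re}G\mp\cos\alpha\operatorname{Im}G$. Using both signs, we obtain

$$\sin\alpha\operatorname{Re}G-\cos\alpha\,|\operatorname{Im}G|\ge\Big(\Delta\sec\frac{\pi\delta}2-C\eta\Big)M-\frac2\delta Z.$$

This implies (11) once $C\eta\le\Delta/2$. ∎

**Proof of Theorem 8.** Assume $b\ne0$, so that $M>0$. Let $E=\{x:Z\le\delta\Delta M/8\}$. On $E$, (11) gives $|G|\sin(\alpha-|\arg G|)\ge\Delta M/4$. Hence $|\arg G|<\alpha$ there, and

$$\Phi(G)=|G|^q\sin\big(q(\alpha-|\arg G|)\big)\ge|G|^q\sin(\alpha-|\arg G|)\ge(\Delta M/4)^q.$$

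Off $E$ we have $\Phi(G)\ge-(CM)^q$ and $M\le8Z/(\delta\Delta)$. Since $\int\Phi(G)\le0$, it follows that

$$\|M\|_q\le C\delta^{-1}\Delta^{-2}\|Z\|_q.$$

The kernel $k(t-x)$ has integral 1 in $dx$. It also has integral 1 in $d\sigma(t)$, by Poisson summation in the discrete case. Thus $\|Z\|_q\le\|n-P_Tn\|_q$.

Finally, $\|b_x\|_\infty\le C\int_{\mathbf R}|b_x|\le CM(x)$. So $|b(t)|\le C\eta^{-1}M(x)$ whenever $|t-x|\le1$, and $\|b\|_q\le C\eta^{-1}\|M\|_q$. ∎

**Proof of Theorem 1(a).** Choose $\delta$ and $\eta_0$, depending only on $q$ and $\mu$, so small that

$$2\big(\mu+C/\log(1/\eta_0)\big)<\sin(\alpha-\pi\delta/2).$$

Then apply Lemma 7 and Theorem 8. The statement about density follows from Lemma 4. ∎

## 5 Optimality

The preceding proof suggests where to look for a bad example: $G$ should resemble $z^{-\gamma}$, whose values fill a sector of half-angle $\pi\gamma/2$. One construction will serve for both continuous and discrete time.

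Given integers $m$ and $\nu$, put $N=2m\nu$ and $\theta_k=2\pi k/N$. We call the arcs $[\theta_k,\theta_{k+1})$ of the circle *cells*.

**Theorem 11** *Fix $0<\rho\le1/3$ and an integer $d\ge10$, and put $\gamma=\gamma(\rho)$. For every sufficiently large $m$, and then every sufficiently large multiple $\nu$ of $d$, there exist a real trigonometric polynomial $b$ of degree at most $\nu$, a real function $h$ constant on cells, and unions of cells $T\subset D$, with the following properties.*

1. *$\sum_kh(\theta_k)e^{ij\theta_k}=0$ for $|j|\le\nu$. Also $|h(\theta_k)|<1$ if $d\mid k$, $|h(\theta_k)|=1$ otherwise, and $h=\operatorname{sgn}b$ off $D$.*
2. *Any $m+1$ consecutive cells include at most $(\rho+C/d)m$ cells of $T$.*
3. *$|b|\le d+2$ on $D\setminus T$.*
4. *As $\nu\to\infty$, $b(0)=\nu^{\gamma-o(1)}$ and $\int_0^{2\pi}|b|^{1/\gamma}\to\infty$.*

In this section $\alpha=\pi\gamma/2$, so that $\sin\alpha=2\sin(\pi\rho/2)$. The main point is that altering a square wave on a fraction $\rho$ of its period can hide any phase shift up to $\alpha$ from its first harmonic.

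**Lemma 12** *For $|\psi|\le\alpha$ there is a real step function $H(\cdot,\psi)$ with $|H|\le1$ and $H(u+\pi,\psi)=-H(u,\psi)$, whose first harmonic is $\frac4\pi\cos\alpha\cos u$, and which satisfies*

$$\frac1{2\pi}\int_0^\pi\big(1-H(u,\psi)\operatorname{sgn}\cos(u-\psi)\big)\,du\le\rho. \tag{14}$$

*It has at most six jumps per period, and its Fourier coefficients are continuous in $\psi$.*

**Proof.** Define $\lambda>0$ and $\phi$, continuously in $\psi$, by

$$\lambda\sin\alpha\,e^{-i\phi}=1-\cos\alpha\,e^{i\psi}.$$

Since $\cos\psi\ge\cos\alpha$, we have $\lambda\le1$. The right side lies on the circle of radius $\cos\alpha$ about 1, so $|\phi|\le\pi/2-\alpha\le\pi/2-\pi\rho/2$.

Let $\chi(u)=(-1)^j$ if $|u-j\pi|<\pi\rho/2$, and let $\chi=0$ elsewhere. Put

$$H(u,\psi)=\operatorname{sgn}\cos(u-\psi)-2\lambda\chi(u-\psi-\phi).$$

By the bound on $\phi$, $\chi(u-\psi-\phi)$ agrees with $\operatorname{sgn}\cos(u-\psi)$ wherever it is nonzero. So $|H|\le1$, and the left side of (14) equals $\lambda\rho$.

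The first harmonic of $\chi$ is $\frac4\pi\sin(\pi\rho/2)\cos u$. That of $H$ is therefore

$$\frac4\pi\operatorname{Re}\big[e^{i(u-\psi)}(1-\lambda\sin\alpha\,e^{-i\phi})\big]=\frac4\pi\cos\alpha\cos u.\qquad∎$$

**Proof of Theorem 11.** Throughout, $o(1)$ refers to $\nu\to\infty$.

*The polynomial.* Let $\zeta=1-2(\log\nu)/\nu$, and put

$$V(\theta)=(1-\zeta e^{i\theta})^{-\gamma}=1+\sum_{j\ge1}v_j\zeta^je^{ij\theta},\qquad\psi(\theta)=\arg V(\theta).$$

Here $0\le v_j\le1$, $|\psi|<\alpha$, and $|V'/V|\le1/(1-\zeta)=o(\nu)$. So $\log|V|$ and $\psi$ vary by $o(1)$ on arcs of length $O(1/\nu)$. Define

$$b(\theta)=\operatorname{Re}\sum_{j=1}^\nu v_j\zeta^je^{i(j-\nu-1)\theta}.$$

The omitted tail of the series is at most $\zeta^\nu/(1-\zeta)\le1$. Hence

$$\big|\,b(\theta)-|V(\theta)|\cos((\nu+1)\theta-\psi(\theta))\,\big|\le2. \tag{15}$$

Property 4 follows, because $V(0)=(\nu/(2\log\nu))^\gamma$ and $\int|V|^{1/\gamma}\to\infty$.

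*A high-pass function.* Let $H_d(\cdot,\psi)$ be $1-1/d$ times a Fejér mean of $H(\cdot,\psi)$. Choose its order, depending only on $d$, so that $\int_0^\pi|H_d-H|\,du\le C/d$ for all $\psi$. Write

$$H_d(u,\psi)=\sum_jc_j(\psi)e^{iju}.$$

This is a finite sum over odd $j$, and $c_{\pm1}$ do not depend on $\psi$. With $\mathcal F_\nu$ the Fejér mean of degree $\nu$, put

$$h_0(\theta)=\sum_j\mathcal F_\nu[c_j\circ\psi](\theta)\,e^{ij(\nu+1)\theta}.$$

Since $\psi'=o(\nu)$, we have uniformly

$$h_0(\theta)=H_d((\nu+1)\theta,\psi(\theta))+o(1). \tag{16}$$

In particular, $|h_0|\le1-1/(2d)$ for large $\nu$.

The terms $j=\pm1$ have frequencies exactly $\pm(\nu+1)$, and the others have frequencies of modulus greater than $2\nu$. So $h_0$ is a real trigonometric polynomial of degree $O_d(\nu)$ with no frequencies in $[-\nu,\nu]$. For large $m$, its samples $h_0(\theta_k)$ satisfy the orthogonality relations in property 1.

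*Rounding.* Set $h_1(k)=h_0(\theta_k)$ if $d\mid k$. For the other $k$ in $0,\dots,N-1$, choose $h_1(k)=\pm1$ in succession, so that the partial sums of $\varepsilon_k=h_0(\theta_k)-h_1(k)$ remain in $[-1,1]$.

Let $Q$ be the de la Vallée Poussin kernel, with coefficients 1 for $|j|\le\nu$ and 0 for $|j|\ge2\nu$. Its supremum and total variation are at most $C\nu$. Summation by parts shows that

$$g(\theta)=N^{-1}\sum_k\varepsilon_kQ(\theta-\theta_k)$$

satisfies $|g|\le C/m$. On the $k$th cell define

$$h=h_1(k)+d\,g(\theta_k)1_{\{d\mid k\}}.$$

If $m\ge2d$, then $N/d\ge4\nu$. So for $|j|\le\nu$, the $j$th discrete Fourier coefficient of the added term is $\hat g(j)$, which is also that of $(\varepsilon_k)$. Thus $h$ satisfies the orthogonality relations. For large $m$, we also have $|h|<1$ on the cells with $d\mid k$.

Let $D$ be the union of the cells on which $h\ne\operatorname{sgn}b$ somewhere. Let $T$ consist of those cells of $D$ on which $|V|\ge d$ somewhere. Properties 1 and 3 now hold.

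*The density.* Take $m+1$ consecutive cells which meet $T$. On them $|V|\ge d/2$, and $\psi=\psi_0+o(1)$ for a constant $\psi_0$. The variable $u=(\nu+1)\theta$ runs over an interval of length $\pi(1+1/m)+o(1)$.

Let $\omega_k=\pm1$ be the sign of $\cos((\nu+1)\theta_k-\psi_0)$. Discard the cells with $d\mid k$, and those on which $|\cos(u-\psi_0)|\le5/d$ somewhere. At most $Cm/d$ cells are discarded. On each remaining cell, (15) shows that $\operatorname{sgn}b=\omega_k$. Hence the number of remaining cells which lie in $D$ is at most

$$\frac12\sum_k(1-\omega_kh_1(k))\le\frac12\sum_k(1-\omega_kh_0(\theta_k))+C.$$

Here the sums run over all $m+1$ cells. The inequality holds because $\omega_k$ changes sign at most twice and the partial sums of $\varepsilon_k$ are bounded.

By (16), the last sum is, up to $o(1)$, a Riemann sum for the integral in (14) with $H_d$ in place of $H$. Since $H_d$ has a Lipschitz constant in $u$ depending only on $d$, the right side is at most $(\rho+C/d)m$ for large $m$ and $\nu$. This proves property 2. ∎

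**Proof of Theorem 1(b).** Apply Theorem 11 with $\rho=\rho_q$, so that $\gamma=1/q$. Extend all objects periodically, and take $\Omega=\nu+1$. The step function $h$ has no frequencies in $[-\nu,\nu]$, so it is orthogonal to $B_1(\Omega)$.

Put $w(\theta)=(\sin(\theta/2)/(\theta/2))^2$ and $n=bw1_D$. Then $bw\in B_1(\Omega)$. For every $f\in B_1(\Omega)$,

$$\|f-n\|_1\ge\operatorname{Re}\int h(f-n)=\int h(bw-n)=\|bw-n\|_1. \tag{17}$$

Equality forces $f=n=bw$ on the cells where $|h|<1$. So $bw$ is the unique minimizer.

From each cell of $T$, delete the proportion $\kappa$ on which $|b|$ is smallest, and call the remaining set $T'$. By property 2, its Nyquist density is at most $(1-\kappa)(\rho+C/d)(1+1/\nu)$. For large $d$ this is at most $\rho$, with a choice of $\kappa=O(1/(\rho d))$.

The periodization of $w^q$ lies between two positive constants. So property 3 gives

$$\frac{\|n-P_{T'}n\|_q^q}{\|bw\|_q^q}\le C_q\left(\kappa+\frac{2\pi(d+2)^q}{\int_0^{2\pi}|b|^q}\right).$$

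By property 4, this is arbitrarily small if we take first $d$, then $m$, then $\nu$ large. It remains small when $T'$ is replaced by a sufficiently large bounded part of itself.

Take a sequence of such examples with ratios tending to zero, and dilate each to the given bandwidth $W$. Translate them so that the bounded sets are more than $1/W$ apart. The union of these sets has density at most $\rho_q$, and (2) fails for it with every $S$. The bound on $\mu_0$ follows from Lemma 4. ∎

## 6 Discrete Time

### 6.1 Bandlimited sequences

**Proof of Theorem 2(a).** Use the scaling of section 4, with $\tau=K/N\le\tau_0$, and let $\Omega'=\pi+\eta_0$. The set $T'=T+[-\tau/2,\tau/2]$ has measure at most $l$ in every unit interval. So $\rho(T',\Omega'/\pi)\le l\Omega'/\pi$.

Lemma 9 of [9] states, after rescaling, that if $\Omega'\tau<2\pi$, then every $f\in B_1(\Omega')$ can be written as

$$f(t)=\frac1\tau\int_{t-\tau/2}^{t+\tau/2}f^*,\qquad f^*\in B_1(\Omega'),\qquad\|f^*\|_1\le\frac{\Omega'\tau/2}{\sin(\Omega'\tau/2)}\|f\|_1.$$

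Thus $\int_T|f|\,d\sigma\le\int_{T'}|f^*|$. By Lemma 4, (8) holds with

$$\mu=\frac{\Omega'\tau_0/2}{\sin(\Omega'\tau_0/2)}\,\sin\frac{\Omega'l}2.$$

By (3), we can choose $\eta_0$ so that $2\mu<\sin(\pi/2q-\pi\tau_0/2)$. Let $\delta$ be the largest multiple of $\tau$ not exceeding $\tau_0$; then $\delta\ge\tau_0/2$. Theorem 8 gives a bound depending only on $q$, $l$ and $\tau_0$. ∎

**Proof of Theorem 2(b).** For the upper bound, let $1\le p\le q$ with $1/p>\gamma(l)$. By part (a), $S_p(mK,K,l)$ is bounded in $K$ once $m$ is large. Comparison of norms gives $S_q\le N^{1/p-1/q}S_p$. Take $p=q$ if this is allowed, and otherwise let $1/p$ decrease to $\gamma(l)$.

For the lower bound, note first that $S_q\ge1$, as one sees by taking $T$ empty and $n$ bandlimited. Next choose $\rho<l$ and $d$ with $\rho+C/d\le l$. Apply Theorem 11 with $K=2\nu$, and restrict everything to the points $\theta_k$. Then $\rho(T,K,N)\le l$.

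The argument of (17) shows that $b$ is a best $l_1$ approximation to $n=b1_D$. It is the only one, since $|h|<1$ at $N/d>2\nu$ points. By properties 3 and 4,

$$S_q(mK,K,l)\ge\frac{b(0)}{(d+2)N^{1/q}}=N^{\gamma(\rho)-1/q-o(1)}$$

along these values of $K$. This holds for every sufficiently large $m$, and $\rho$ may be taken arbitrarily close to $l$. ∎

### 6.2 Sparse sequences

**Proof of Corollary 3(a).** Put $z=(I-P_K)(\hat s-s)$, so that $\|z\|_2\le2\epsilon$. Write $\hat s=s+z-b$, with $b$ in the range of $P_K$. Adding an element of that range does not affect the constraint in (4). So $b$ is a best $l_1$ approximation to $s+z$, and

$$\|\hat s-s\|_2\le(1+S_2(N,K,l))\,\|(I-P_K)(\hat s-s)\|_2. \tag{18}$$

Theorem 2(a) now gives the assertion for $l<\rho_2$.

For $q=2$ and $l=\tau_0=0.16$, condition (3) reads $0.16\pi<\sin(0.17\pi)$. This is true, the two sides being $0.502\ldots$ and $0.509\ldots$. If $s\ne0$, the density condition itself forces $K/N\le0.16$. If $s=0$, then $\hat s=0$. ∎

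**Remark.** Inequality (18) uses only that $\hat s$ has least $l_1$ norm among the sequences with the same high-frequency part. It therefore applies equally to $l_1$-penalized least squares, and to $l_1$ minimization under bounds on the observed Fourier coefficients. These are methods of the kind proposed in [16] and [12].

**Proof of Corollary 3(b).** Choose $\rho<l$ with $\gamma(\rho)-1/2>\kappa$. Take $b,h,T,D$ from Theorem 11, restricted to the points $\theta_k$, with $K=2\nu$. Let $L=\{k:k\equiv1\bmod d\}$ and $a=d(d+3)$. Put

$$s=-b1_T+ah1_L,\qquad\hat s=b1_{D^c},\qquad r=(I-P_K)\hat s+\epsilon h/\|h\|_2,$$

where $\epsilon=(a+d+2)^2\sqrt N$. For large $d$ and $m$, the support of $s$ has density at most $l$.

We check that the noise is admissible. It equals $\epsilon h/\|h\|_2-u$, where

$$u=(I-P_K)(s-\hat s)=(I-P_K)(b1_{D\setminus T}+ah1_L).$$

We have $\|u\|_2^2\le(a+d+2)^2N=\epsilon\sqrt N$. Since $P_Kh=0$, we also have $\langle u,h\rangle\ge aN/d-(d+2)N=N$. As $\|h\|_2\le\sqrt N$, the squared norm of the noise is at most $\epsilon^2-2\epsilon\sqrt N+\epsilon\sqrt N<\epsilon^2$.

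The sequence $\hat s$ is feasible for (4). Every feasible $\tilde s$ satisfies

$$\|\tilde s\|_1\ge\operatorname{Re}\langle\tilde s,h\rangle\ge\langle r,h\rangle-\epsilon\|h\|_2=\langle\hat s,h\rangle=\|\hat s\|_1.$$

Equality forces $(I-P_K)\tilde s=(I-P_K)\hat s$. It also forces $\tilde s=0=\hat s$ at the more than $2\nu$ points where $|h|<1$. So $\hat s$ is the unique solution.

Finally, $0\in T$ for large $\nu$. Hence $\|\hat s-s\|_2\ge b(0)=N^{\gamma(\rho)-1/2-o(1)}\epsilon$. ∎

## 7 Appendix

We prove Lemma 7. Let $f\in B_1(\pi+\eta)$ with $\|f\|_1=1$. Fix a Schwartz function $\varphi$ with spectrum in $[-\pi,\pi]$ and $\varphi(0)=1$. For $0\le x<\pi/\eta$ put $x_j=x+j\pi/\eta$, and define

$$g(t)=\sum_jf(x_j)\,\varphi(t-x_j)\frac{\sin\eta(t-x_j)}{\eta(t-x_j)},\qquad f_x(t)=\frac{f(t)-g(t)}{\sin\eta(t-x)}.$$

Then $g\in B_1(\pi+\eta)$, $\|g\|_1\le C\sum|f(x_j)|$, and $g(x_j)=f(x_j)$. So $f_x$ is entire. It has exponential type at most $\pi$, since away from its zeros the denominator has modulus comparable to $e^{\eta|\operatorname{Im}t|}$.

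Let $E_x$ be the set of real points at distance more than 1 from every $x_j$. Write

$$f_x(t)=\frac{f(t)1_{E_x}(t)}{\sin\eta(t-x)}+r_x(t).$$

On $E_x$, we have $|r_x(t)|\le\eta^{-1}\sum_j|f(x_j)||\varphi(t-x_j)|$. On $I_j=[x_j-1,x_j+1]$, we have

$$|r_x|\le C\eta^{-1}\sup_{I_j}|f'-g'|\le C\eta^{-1}\int_{I_j}(|f'|+|f''|+|g'|+|g''|).$$

Bernstein's inequality in $L_1$, applied to $g$, now gives

$$\|r_x\|_1\le C\eta^{-1}\sum_j\Big(|f(x_j)|+\int_{I_j}(|f'|+|f''|)\Big).$$

In particular $f_x\in B_1(\pi)$. By Bernstein's inequality for $f$, the average of $\|r_x\|_1$ over $x$ is at most $C$.

For every $t$, the average over $x$ of $1_{E_x}(t)/|\sin\eta(t-x)|$ equals $J=\frac2\pi\log\cot(\eta/2)$. Averaging the inequality $\int_T|f_x|\le\mu_0(T,1)\|f_x\|_1$ therefore yields

$$J\int_T|f|-C\le\mu_0(T,1)(J+C).$$

Since $J\ge c\log(1/\eta)$, the lemma follows. ∎

## References

[1] L.D. Abreu and M. Speckbacher. Donoho–Logan large sieve principles for modulation and polyanalytic Fock spaces. arXiv:1808.02258.

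[2] L.D. Abreu and M. Speckbacher. Optimal concentration in the Paley–Wiener space. arXiv:2607.19192.

[3] N. Areshidze. Sharp $L^1$ concentration inequalities for trigonometric polynomials. arXiv:2612.43261.

[4] A. Baernstein II. Integral means, univalent functions and circular symmetrization. *Acta Math.*, 133:139–169, 1974.

[5] A. Baranov, P. Jaming, K. Kellay and M. Speckbacher. Oversampling and Donoho–Logan type theorems in model spaces. *Ann. Fenn. Math.*, 49:167–182, 2024.

[6] A. Bastounis and A.C. Hansen. On the absence of the RIP in real-world applications of compressed sensing and the RIP in levels. arXiv:1411.4449.

[7] R.P. Boas, Jr. *Entire Functions.* Academic Press, 1954.

[8] E.J. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59:1207–1223, 2006.

[9] D.L. Donoho and B.F. Logan. Signal recovery and the large sieve. Technical Report 271, Department of Statistics, University of California, Berkeley, 1990; *SIAM J. Appl. Math.*, 52:577–591, 1992. Numbering refers to the report.

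[10] A.E. Fryntov. An extremal problem of potential theory. *Dokl. Akad. Nauk SSSR*, 300, 1988.

[11] S. Husain and F. Littmann. Concentration inequalities for Paley–Wiener spaces. *Pacific J. Math.*, 329:201–215, 2024.

[12] S. Levy and P.K. Fullagar. Reconstruction of a sparse spike train from a portion of its spectrum and application to high-resolution deconvolution. *Geophysics*, 46:1235–1243, 1981.

[13] B.F. Logan. *Properties of High-Pass Signals.* PhD thesis, Columbia University, 1965.

[14] Y. Nakatsukasa and A. Townsend. Error localization of best $L_1$ polynomial approximants. arXiv:1902.02664.

[15] S.K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.*, 44:165–179, 1972.

[16] F. Santosa and W.W. Symes. Linear inversion of band-limited reflection seismograms. *SIAM J. Sci. Stat. Comp.*, 7:1307–1330, 1986.

[17] E.M. Stein. Functions of exponential type. *Ann. of Math.*, 65:582–592, 1957.
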